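\documentclass{article}
\usepackage[round]{natbib}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate,hyperref}

\def\R{\mathbb{R}} \def\N{\mathbb{N}} \def\E{\mathbb{E}} \def\P{\mathbb{P}}
\def\Ac{\mathcal{A}} \def\Cc{\mathcal{C}} \def\Fc{\mathcal{F}} \def\Ic{\mathcal{I}}
\def\Lc{\mathcal{L}} \def\Nc{\mathcal{N}} \def\Oc{\mathcal{O}} \def\Tc{\mathcal{T}}
\def\Vc{\mathcal{V}} \def\Zc{\mathcal{Z}}
\def\a{\mathbf{a}} \def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}}
\def\1{\mathbf{1}} \def\eps{\varepsilon} \def\vr{v^{\mathfrak r}} \def\fa{\mathfrak a}
\DeclareMathOperator{\Tr}{Tr} \DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Controlled Interacting Branching Diffusion Processes:\\
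Conditions for Exact Relaxation and Strong Optimal Controls without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal control of a finite population of diffusing, branching and interacting particles. The running cost is quadratically coercive in the action, the data satisfy growth bounds, and no Filippov convexity condition is imposed. We first prove that the strong and relaxed values coincide for continuous data with locally Lipschitz drift and volatility, provided that the second moment of the branching rates is continuous or that the terminal cost grows at most like a power $\nu<2$ of the population size. The volatility may be controlled and degenerate. We then prove that, if the volatility is uncontrolled, locally Lipschitz and nondegenerate, a single Borel feedback generates from every initial condition a strong control that is optimal among all relaxed controls. Here the drift, the rates and the running cost need only be measurable in the state and (semi)continuous in the action, and the terminal cost is lower semicontinuous. Examples show that the second-moment condition and the absence of control in the volatility cannot be dropped from these results, even under Filippov's condition. They disprove the equivalence and existence theorems of Ocello (arXiv:2304.07064) in their stated generality.
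\end{abstract}

\noindent{\small\textbf{MSC Classification:} 93E20, 60J80, 60J60, 49J45, 35K58.}

\noindent{\small\textbf{Keywords:} Branching diffusions, strong controls, relaxed controls, optimal feedback, relaxation gap.}

\section{Introduction}

This paper concerns a population whose members diffuse, die and reproduce according to their position, the configuration of the population, and an action chosen by a planner. In the \emph{strong formulation}, the actions are functions of the past of a prescribed family of noises. In the \emph{relaxed formulation}, they are randomized and the population only has to solve a martingale problem. We ask when the two formulations have the same value, and when the strong one has a minimizer.

The control of branching diffusions goes back to \citet{Ust}, who considered a weak formulation with a compact set of actions affecting the drift. \citet{Nis} and \citet{Cla} treated costs of product form, and \citet{Oc26} characterized the value of the interacting problem as a viscosity solution of a Hamilton--Jacobi--Bellman (HJB) system. Relaxed controls are used by \citet{CRT} for mean field games with branching. For McKean--Vlasov branching, \citet{CKLT} identify an optimal feedback when the HJB equation has a smooth solution with an admissible minimizer. In a transport problem, \citet{Cao} prove existence and equivalence with a relaxation, for convex action sets and costs and with both problems posed as martingale problems.

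The closest work is \citet{Oc23}. It assumes Lipschitz drift and volatility, continuous costs, the growth bounds H1--H2 below, and Filippov's convexity condition. Its Theorem 4.1 asserts the equality of the two values, and its Theorem 4.5 the existence of an optimal strong control. Both statements fail in this generality, as we show in Section~\ref{sec:ex}. The step at fault is an appeal to the Yamada--Watanabe theorem. Pathwise uniqueness is known there for a fixed control process, whereas it is needed for the equation closed by a measurable feedback. Some additional hypothesis is therefore unavoidable in each theorem. We give hypotheses that repair them and also make convexity unnecessary.

Theorem~\ref{thm:equiv} gives the equality of the values under H1--H2, for continuous data with locally Lipschitz drift and volatility. The only new requirement concerns terminal costs that are not bounded by a power $\nu<2$ of the population size: for these, the second moment of the branching rates must be continuous. Without it, rare large litters can create a relaxation gap (Proposition~\ref{prop:gap}).

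Theorem~\ref{thm:main} gives an optimal strong control in feedback form, for every initial condition, when the volatility is uncontrolled, locally Lipschitz and nondegenerate. The action set is any nonempty closed set. The drift, rates and running cost are (semi)continuous in the action and only Borel in the state, and the terminal cost is lower semicontinuous. For nonnegative coercive costs, H1--H2 may be replaced by a condition H5 that allows logistic competition, unbounded controlled rates and offspring laws of infinite variance. If only the branching is controlled and the drift is locally Lipschitz, then under H1--H2 a strong minimizer exists even for degenerate noise (Proposition~\ref{prop:jump}).

For a single diffusion the corresponding ideas are classical. See \citet{EHJ}, \citet{HL} and \citet{ET} for relaxation, \citet{FR} and \citet{Ver} for optimal feedbacks and their strong solvability, and \citet{dF} and \citet{DW} for recent results with measurable coefficients. Our first proof combines the half-relaxed limits of \citet{BS}, sup-convolutions \citep{JLS} and the shaking of coefficients of \citet{Kry} to build smooth subsolutions, in the spirit of \citet{FV}.

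Two difficulties are specific to our setting. A relaxed control carries no labels and its particles may collide, so we derive a Dynkin formula and a Krylov estimate from the unlabelled martingale problem itself. Also, the HJB equation is an infinite system in unbounded dimension, with quadratic growth in the gradient. We solve it by monotone approximation, which needs no estimate uniform in the number of particles.

Section~\ref{sec:set} describes the model, and Section~\ref{sec:rel} develops the calculus of relaxed controls. Section~\ref{sec:main} proves the positive results and Section~\ref{sec:ex} gives the counterexamples. The appendix contains the parabolic estimates.

\section{Setting}\label{sec:set}

\subsection{Notation}

\paragraph{Configurations.}
Let $\Nc$ be the set of finite sums of Dirac masses on $\R^d$, with the weak topology. Write $\langle\varphi,\lambda\rangle=\int\varphi\,d\lambda$ and $|\lambda|=\langle1,\lambda\rangle$. We call $\{|\lambda|=n\}$ \emph{level $n$}. It is open and closed, and it is the quotient of $(\R^d)^n$ by permutations through $\x\mapsto\lambda_\x:=\sum_i\delta_{x_i}$. The sets
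\[
D_R:=\{\lambda:\ |\lambda|<R+1,\ \langle|\cdot|^2,\lambda\rangle<R^2\},\qquad R>0,
\]
are open and relatively compact, and they exhaust $\Nc$. Put $\Zc:=\{(x,\lambda):\lambda(\{x\})\ge1\}$ and $\lambda^{x,k}:=\lambda+(k-1)\delta_x$. Likewise, $\x^{i,k}$ is $\x$ with $x_i$ replaced by $k$ copies of itself.

\paragraph{Functions.}
A function $w$ on $\Nc$ is a sequence of symmetric functions $w(\x):=w(\lambda_\x)$, and its regularity is always understood level by level. The same convention applies to a function $g$ on $\Zc$, through $\x\mapsto g(x_1,\lambda_\x)$. We set
\[
\nabla w(x_i,\lambda_\x):=D_{x_i}w(\x),\qquad \nabla^2w(x_i,\lambda_\x):=D^2_{x_ix_i}w(\x).
\]
By symmetry, these are well defined on $\Zc$ even when positions coincide. The space $W^{1,2}_p$ consists of the functions with one time derivative and two space derivatives in $L^p$. We always use their continuous versions.

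\subsection{Controlled branching diffusions}

Fix $T>0$ and a nonempty closed subset $A$ of a Euclidean space. The drift $b\in\R^d$, volatility $\sigma\in\R^{d\times d'}$, branching rate $\gamma\ge0$, offspring law $(p_k)_{k\ge0}$ and running cost $\psi\in\R$ are Borel functions on $\Zc\times A$. The terminal cost $\Psi:\Nc\to\R$ is Borel. We write $q_k:=\gamma p_k$.

Let $\Ic=\bigcup_{n\ge0}\N^n$ be the set of Ulam--Harris labels. The probability space carries independent $d'$-dimensional Brownian motions $W^i$ and Poisson measures $Q^i$ on $[0,T]\times\R_+$ with Lebesgue intensity, for $i\in\Ic$. Their augmented filtration is $(\Fc_s)$.

Given $(t,\lambda)\in[0,T]\times\Nc$, assign distinct labels to the particles of $\lambda$, none an ancestor of another. Our results hold for each such choice. Let $\Vc_s$ be the set of living particles and $X_s=\sum_{i\in\Vc_s}\delta_{Y^i_s}$, with $X_t=\lambda$. Under a control $\beta=(\beta^i)_{i\in\Ic}$, a living particle moves by
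\begin{equation}\label{eq:sde}
dY^i_s=b(Y^i_s,X_s,\beta^i_s)\,ds+\sigma(Y^i_s,X_s,\beta^i_s)\,dW^i_s .
\end{equation}
It is replaced by $k$ children $i0,\dots,i(k-1)$, born at its position, at an atom $(s,z)$ of $Q^i$ with $\sum_{l<k}q_l\le z<\sum_{l\le k}q_l$. Here the rates are evaluated at $(Y^i_{s-},X_{s-},\beta^i_s)$.

\begin{definition}[Strong control]
A \emph{strong control} is an $(\Fc_s)$-predictable $A^\Ic$-valued process $\beta$, together with an adapted population that obeys these rules and has finitely many branching events on $[t,T]$, such that
\[
\E\int_t^T\Big(\sup_{i\in\Ic}|\beta^i_s|^2+\sum_{i\in\Vc_s}|\beta^i_s|\Big)ds<\infty .
\]
It is \emph{generated by the feedback} $\fa:[0,T]\times\Zc\to A$ if $\beta^i_s=\fa(s,Y^i_{s-},X_{s-})$ for $i\in\Vc_{s-}$, the other labels receiving a fixed action.
\end{definition}

A feedback gives the same action to particles at the same position. The cost and the strong value are
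\[
J(t,\lambda;\beta):=\E\Big[\int_t^T\sum_{i\in\Vc_s}\psi(Y^i_s,X_s,\beta^i_s)\,ds+\Psi(X_T)\Big],
\qquad v(t,\lambda):=\inf_\beta J(t,\lambda;\beta).
\]

\paragraph{Assumptions.}
Below, $c$ and $C$ denote positive constants. The first two assumptions are the growth bounds of \citet{Oc23}.
\begin{itemize}
\item[\bf H1] $|b|\le C(1+|x|+|a|)$, $\ |\sigma|\le C$, and $\sum_k(1+k^2)q_k\le C$.
\item[\bf H2] $c|a|^2-C(1+|x|)\le\psi\le C(1+|x|^2+|a|^2)$, and
\[
-C(1+\langle1+|\cdot|,\lambda\rangle)\le\Psi(\lambda)\le C(1+\langle|\cdot|^2,\lambda\rangle+|\lambda|^2).
\]
\end{itemize}
For the equality of the values we use the following regularity.
\begin{itemize}
\item[\bf H3] (i) The functions $b,\sigma,q_k,\psi,\Psi$ are continuous, and $b,\sigma$ are locally Lipschitz in $(x,\lambda)$, uniformly in $a$.

(ii) For some $\nu\in[1,2]$, we have $\Psi(\lambda)\le C(1+\langle|\cdot|^2,\lambda\rangle+|\lambda|^\nu)$ and the function $\sum_kk^\nu q_k$ is continuous.
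\end{itemize}
If $\nu<2$, the continuity in (ii) follows from H1 and (i), because the series converges uniformly. Under H1 and H3(i), every bounded predictable $\beta$ determines a unique population, obtained by solving \eqref{eq:sde} between successive branching events \citep[cf.][Proposition 2.2]{Oc26}.

For the existence of minimizers we use a different regularity assumption.
\begin{itemize}
\item[\bf H4] The volatility $\sigma$ does not depend on $a$ and is locally Lipschitz. The functions $b$ and $q_k$ are continuous in $a$, $\psi$ is lower semicontinuous in $a$, and $\Psi$ is lower semicontinuous.
\end{itemize}
The contribution of one particle to the generator is
\[
\Lc w(x,\lambda,a):=b\cdot\nabla w+\tfrac12\Tr(\sigma\sigma^\top\nabla^2w)+\sum_{k\ge0}q_k\big(w(\lambda^{x,k})-w(\lambda)\big).
\]
It enters the following alternative to H1--H2.
\begin{itemize}
\item[\bf H5] (i) We have $|b|+|\sigma|\le C_n(1+\langle|\cdot|,\lambda\rangle+|a|)$ on level $n$, $\ q_0\le C_R(1+|a|)$ on $D_R$, and $\sum_kkq_k\le C(1+|a|)$.

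(ii) $\psi\ge c|a|^2$ and $\Psi\ge0$.

(iii) There are $a_0\in A$ and a $C^2$ function $V\ge\Psi$ with $\int(\Lc V+\psi)(x,\lambda,a_0)\,\lambda(dx)\le CV(\lambda)$ for all $\lambda$.
\end{itemize}

\begin{remark}
Let $a=(a',a'')\in\R^d\times\R$, and let $K_1$ and $K_2\ge0$ be bounded Borel kernels. Take $\sigma=I$, $b=a'+\int K_1(x-y)\lambda(dy)$, $q_0=|a''|+\int K_2(x-y)\lambda(dy)$, and constants $(q_k)_{k\ge1}$ with $\sum kq_k<\infty$. If $c|a|^2\le\psi\le C(1+|a|^2)$ and $0\le\Psi\le C(1+|\lambda|)$, then H5 holds with $V=C(1+|\lambda|)$. This harvested logistic model does not satisfy H1 in general.
\end{remark}

Under H1, and also under H4--H5, we have
\begin{equation}\label{eq:loc}
|b|+|\sigma|^2+\gamma\le C_R(1+|a|)\qquad\text{for }\lambda\in D_R .
\end{equation}
This bound is in force from now on.

\section{Relaxed formulation}\label{sec:rel}

\subsection{Martingale problem}

\begin{definition}[Relaxed control]
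A \emph{relaxed control} $\Cc$ from $(t,\lambda)$ consists of a filtered probability space satisfying the usual conditions, a c\`adl\`ag adapted $\Nc$-valued process $X$ with $X_t=\lambda$, and a predictable probability kernel $\bar\alpha_s(x,da)$. Writing $\alpha_s(dx,da):=X_s(dx)\bar\alpha_s(x,da)$, we require that $\E\int_t^T\!\int|a|\,d\alpha_s\,ds<\infty$ and that
\[
w(X_s)-\int_t^s\!\!\int\Lc w(x,X_r,a)\,d\alpha_r\,dr
\]
is a local martingale whenever $w=F(\langle\varphi,\cdot\rangle)$ with $F\in C^2_b(\R)$ and $\varphi\in C^2_b(\R^d)$.
\end{definition}

Its cost is $J(t,\lambda;\Cc):=\E[\int_t^T\!\int\psi\,d\alpha_s\,ds+\Psi(X_T)]$, and $\vr(t,\lambda)$ is the infimum of these costs. Under H1, Lemma~\ref{lem:mom} shows that the local martingales are martingales, so this is the relaxed problem of \citet{Oc23}.

Given a strong control, let $\bar\alpha_s(x,\cdot)$ be the average of $\delta_{\beta^i_s}$ over the particles located at $x$ at time $s-$. By It\^o's formula, this is a relaxed control with the same cost. Hence $\vr\le v$.

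Let $\tau_R$ be the exit time of $X$ from $D_R$, with $\inf\emptyset=\infty$. A c\`adl\`ag path on $[t,T]$ has relatively compact range, so $\tau_R=\infty$ for large $R$.

\begin{lemma}\label{lem:dyn}
Consider a relaxed control from $(t,\lambda)$ with $\lambda\in D_R$. Let $T'\in[t,T]$ and $\tau:=\tau_R\wedge T'$.
\begin{enumerate}[(i)]
\item For every Borel $g\ge0$ on $[t,T]\times\Nc\times\Nc$ that vanishes when its last two arguments agree,
\[
\E\sum_{t<s\le\tau}g(s,X_{s-},X_s)=\E\int_t^\tau\!\!\int\sum_kq_k\,g(s,X_s,X_s^{x,k})\,d\alpha_s\,ds .
\]
In particular, almost surely, every jump has the form $X_s=X_{s-}^{x,k}$, and $X_{T-}=X_T$.
\item If $w$ is Borel, bounded below, and $C^{1,2}$ near $[t,T']\times\overline D_R$, then, in $(-\infty,\infty]$,
\begin{equation}\label{eq:dyn}
\E\,w(\tau,X_\tau)=w(t,\lambda)+\E\int_t^\tau\Big(\partial_sw(s,X_s)+\int\Lc w\,d\alpha_s\Big)ds .
\end{equation}
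\item Suppose that $\sigma$ is uncontrolled and locally Lipschitz, with $\sigma\sigma^\top$ invertible. Then $(s,X_s)$ spends no time in Lebesgue-null sets. Moreover, in (ii), $C^{1,2}$ may be replaced by $\bigcap_{p<\infty}W^{1,2}_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: compact support.} Call $w$ \emph{good} if
\[
w(s,X_s)-\int_t^s\Big(\partial_rw+\int\Lc w\,d\alpha_r\Big)dr,
\]
stopped at $\tau$, is a martingale with integrable supremum. By \eqref{eq:loc}, the functions $F(\langle\varphi,\cdot\rangle)$ are good.

Fix $n$ and $h\in C^2_b(\R^d)$ with $\inf h>0$. Take $\varphi=\Lambda+\log h$ with $\Lambda>(2n+1)\|\log h\|_\infty$. The values of $\langle\varphi,\cdot\rangle$ on level $n$ lie in a compact interval at positive distance from its values on the other levels. Choose $F\in C_c^\infty$ equal to $e^{y-n\Lambda}$ on this interval and to zero at those other values. This shows that $h^{\otimes n}$, extended by zero off level $n$, is good.

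Since $(h+\kappa)^{\otimes n}$ is a polynomial in the constant $\kappa$, the same holds for all $h\in C^2_b$. By polarization and integration by parts in time, the symmetrization of $g(s)h_1(x_1)\cdots h_n(x_n)$ is good for smooth compactly supported factors. Sums of such products approximate any compactly supported $C^{1,2}$ function in the $C^{1,2}$ norm. By \eqref{eq:loc}, every compactly supported $C^{1,2}$ function on $\R\times\Nc$ is therefore good.

\emph{Step 2: jumps.} We follow an idea of \citet{IW}. Let $f,g\in C^\infty_c(\Nc)$ have disjoint supports. Along any partition,
\[
\sum_jf(X_{s_j})\big(g(X_{s_{j+1}})-g(X_{s_j})\big)=\sum_jf(X_{s_j})g(X_{s_{j+1}}).
\]
The supports are at positive distance, so letting the mesh tend to zero gives
\[
\int_t^\tau f(X_{s-})\,dg(X_s)=\sum_{t<s\le\tau}f(X_{s-})g(X_s).
\]
On the support of $f$ we have $\Lc g=\sum_kq_k\,g(\lambda^{x,k})$. Taking expectations proves (i) for $f\otimes g$, for every $T'$. These products determine locally finite measures off the diagonal of $\Nc\times\Nc$, and (i) follows.

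\emph{Step 3: proof of (ii).} Use a cutoff to write $w=w'+w''$, where $w'$ is $C^{1,2}$ with compact support and $w''$ vanishes near $[t,T']\times\overline D_R$. Step 1 applies to $w'$. Since $X_{\tau-}\in\overline D_R$, we have $w''(\tau,X_\tau)=\sum_{t<s\le\tau}w''(s,X_s)\1_{X_s\ne X_{s-}}$. Apply (i) to the positive part of $w''$ and to its bounded negative part.

\emph{Step 4: proof of (iii).} Define
\begin{equation}\label{eq:A}
\Ac w(\lambda):=\tfrac12\int\Tr(\sigma\sigma^\top\nabla^2w)(x,\lambda)\,\lambda(dx).
\end{equation}
On each level, this operator is locally uniformly elliptic with locally Lipschitz coefficients. Fix a level $n\ge1$, $p>nd+2$, and a smooth symmetric $g$ with compact support. Solve $(\partial_s+\Ac)z=-g$ in $(-1,T+1)\times\{|\x|<R+1\}$ with zero terminal and lateral data, and extend $z$ by zero. By (P1) in the appendix, $z$ is symmetric, $C^{1,2}$ in the interior, and $\|z\|_\infty+\|Dz\|_\infty\le C\|g\|_p$. Then \eqref{eq:dyn} and \eqref{eq:loc} give
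\[
\Big|\E\int_t^\tau g(s,X_s)\1_{|X_s|=n}\,ds\Big|\le C\|g\|_p\Big(1+\E\int_t^T\!\!\int|a|\,d\alpha_s\,ds\Big).
\]
Thus the occupation measure, lifted symmetrically to $\R\times\R^{nd}$, has a density in $L^{p/(p-1)}$. Now mollify $w'$. The mollifications converge in $W^{1,2}_p$, and uniformly together with their gradients, so \eqref{eq:dyn} passes to the limit.
\end{proof}

\subsection{Moments and normalization of the costs}

Put $\rho(x):=(1+|x|^2)^{1/2}$.

\begin{lemma}\label{lem:mom}
Under H1, every relaxed control satisfies $\E\sup_s(\langle\rho,X_s\rangle+|X_s|^2)<\infty$. If $\E\int_t^T\!\int|a|^2d\alpha_s\,ds<\infty$, then also $\E\sup_s\langle\rho^2,X_s\rangle<\infty$.
\end{lemma}

\begin{proof}
Let $g=\rho^j$ with $j\in\{1,2\}$, and put $Lg:=b\cdot Dg+\frac12\Tr(\sigma\sigma^\top D^2g)$. By H1,
\begin{equation}\label{eq:g}
|Lg|+|\sigma^\top Dg|^2+\sum_kq_k|k-1|\,g\le C(g+|a|^j).
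\end{equation}
Formula \eqref{eq:dyn} and the lemmas of Gronwall and Fatou give $\sup_s\E\langle g,X_s\rangle<\infty$.

Up to $\tau_R$, we may replace $g$ by a function in $C^2_b$. The martingale problem then identifies the characteristics of $\langle g,X\rangle$ \citep[Theorem II.2.42]{JS}. Its increments are the sum of $\int\!\int Lg\,d\alpha_s\,ds$, of its jumps, and of a continuous local martingale with bracket $\int\!\int|\sigma^\top Dg|^2d\alpha_s\,ds$. Each of these terms has an integrable supremum, by \eqref{eq:g}, Lemma~\ref{lem:dyn}(i) and Doob's inequality.

The process $|X|^2$ changes only by jumps. It is treated in the same way, using $n\sum_kq_k|(n+k-1)^2-n^2|\le Cn^2$.
\end{proof}

In particular, under H1--H2 all costs are well defined in $(-\infty,\infty]$.

\begin{lemma}\label{lem:norm}
Assume H1--H2. There is a smooth function $\Theta(s,\lambda)=C+\langle\theta(s,\cdot),\lambda\rangle$ such that
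\[
\tilde\psi:=\psi-\partial_s\theta-\Lc\Theta\ge\tfrac c2|a|^2\quad\text{for }s\in[-1,T],\qquad
\tilde\Psi:=\Psi+\Theta(T,\cdot)\ge0 .
\]
Replacing $(\psi,\Psi)$ by $(\tilde\psi,\tilde\Psi)$ adds $\Theta(t,\lambda)$ to the cost of every relaxed control. The new data satisfy H2 and H5 uniformly in $s$, and they satisfy H3 or H4 if the old ones do.
\end{lemma}

\begin{proof}
Let $c,C$ be the constants of H2, and take $\theta(s,x)=\theta_1(s)\rho(x)+\theta_0(s)$ with $\theta_0,\theta_1\ge0$. By H1, $\Lc\Theta\le C_1\theta_1(\rho+|a|)+C_1\theta_0$ for some $C_1$. Both inequalities follow from Young's inequality if we choose
\[
-\theta_1'=C_1\theta_1+2C,\quad\theta_1(T)=2C,\qquad
-\theta_0'=C_1\theta_0+\frac{C_1^2\theta_1^2}{2c},\quad\theta_0(T)=0 .
\]
For the statement on costs, apply \eqref{eq:dyn} to $\Theta$ and let $R\to\infty$, using Lemma~\ref{lem:mom}. Finally, $|\tilde\psi-\psi|\le C'(\rho+|a|)$, the series $\sum_k(k-1)q_k$ converges uniformly, and H5(iii) holds with a multiple of $1+\langle|\cdot|^2,\lambda\rangle+|\lambda|^2$. This gives the remaining assertions.
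\end{proof}

Accordingly, in all proofs of Section~\ref{sec:main} we assume that $\psi\ge c|a|^2$ and $\Psi\ge0$, and we let $\psi$ depend on $s\in[-1,T]$. We also take $t<T$, the case $t=T$ being trivial.

\section{Existence of an optimal control}\label{sec:main}

\subsection{Equality of the strong and relaxed values}

For $\x\in(\R^d)^n$ and $\a\in A^n$, let $B(\x,\a)$ be the vector with entries $b(x_i,\lambda_\x,a_i)$, and $S(\x,\a)$ the block diagonal matrix with blocks $\sigma(x_i,\lambda_\x,a_i)$. Put $q^i_k(\x,\a):=q_k(x_i,\lambda_\x,a_i)$ and $f(s,\x,\a):=\sum_i\psi(s,x_i,\lambda_\x,a_i)$. Inside time integrals, $f$ denotes the total running cost of the current population.

\begin{theorem}\label{thm:equiv}
Suppose that H1, H2 and H3 hold. Then $v(t,\lambda)=\vr(t,\lambda)$ for all $(t,\lambda)\in[0,T]\times\Nc$. The infimum is unchanged if it is restricted to strong controls that use finitely many actions.
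\end{theorem}

\begin{proof}
Fix $(t,\lambda)$ and let $V:=1+\langle|\cdot|^2,\cdot\rangle+\langle1,\cdot\rangle^\nu$. By H1--H2, with $C$ independent of the level,
\begin{equation}\label{eq:V}
\sum_i|\Lc V(x_i,\lambda_\x,a_i)|+f(s,\x,\a)\le C\big(V(\x)+|\a|^2\big).
\end{equation}
By H3 and Dini's theorem,
\begin{equation}\label{eq:dini}
\sum_k(1+k^\nu)q_k\quad\text{converges locally uniformly on }\Zc\times A .
\end{equation}

\emph{Step 1: a discrete problem.} Let $(a^{(l)})_{l\ge0}$ be dense in $A$. Set $A_j=\{a^{(0)},\dots,a^{(j)}\}$, $h_j=(T-t)/j$ and $\mathbb T_j=(T-h_j\N)\cap[-1,T]$. Let $\E^{s,\x,\a}$ refer to the population started from $\x$ at time $s$, in which the initial particles keep the actions $a_i$ and all descendants use $a^{(0)}$. For $s<0$ this is defined by a time shift. Define symmetric Borel functions on $\mathbb T_j$ by $u_j(T,\cdot)=\Psi$ and
\[
u_j(s,\x)=\min_{\a\in A_j^n}\E^{s,\x,\a}\Big[\int_s^{s+h_j}f\,dr+u_j(s+h_j,X_{s+h_j})\Big].
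\]
Choosing the first minimizer at each grid time defines a strong control with values in $A_j$. The noises have independent increments, so its cost is $u_j(t,\lambda)$.

Let $g\ge\Psi$ be smooth and equal to a multiple of $V$ outside a compact set. For large $\kappa$, \eqref{eq:V} shows that $w=g+(e^{\kappa(T-s)}-1)V$ satisfies
\[
\partial_sw(s,\x)+\sum_i(\Lc w+\psi)(s,x_i,\lambda_\x,a^{(0)})\le0 .
\]
By \eqref{eq:dyn}, Fatou's lemma and induction, $u_j\le w$. In particular $0\le u_j\le MV$ for some constant $M$. Define
\[
u(s,\x):=\limsup_{j\to\infty,\ \mathbb T_j\ni s'\to s,\ \x'\to\x}u_j(s',\x').
\]
This function is upper semicontinuous, and $0\le u\le MV$. At any given point $g$ can be taken arbitrarily close to $\Psi$, so $u(T,\cdot)\le\Psi$. Since $\limsup_ju_j(t,\lambda)\le u(t,\lambda)$, it suffices to prove that $u(t,\lambda)\le\vr(t,\lambda)$.

\emph{Step 2: $u$ is a subsolution.} Let $\phi\in C^2(\R\times\R^{nd})$, not necessarily symmetric. Suppose that $u-\phi$ has a local maximum at $(s,\x)$, with $-1<s<T$. We claim that, at this point and for all $\a\in A^n$,
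\begin{equation}\label{eq:sub}
\partial_s\phi+B\cdot D\phi+\tfrac12\Tr(SS^\top D^2\phi)+\sum_{i,k}q^i_k\big(u(s,\x^{i,k})-u(s,\x)\big)+f\ge0 .
\end{equation}
By \eqref{eq:dini}, the left side is continuous in $\a$, so we may take $\a\in A_j^n$ for all large $j$. Without changing the derivatives at $(s,\x)$, we may assume that $\phi=u$ there, that $\phi>u$ elsewhere, and that $\phi=(M+1)V$ outside a compact set. Let $\chi$ be a smooth function on $[-1,T]\times\Nc$ with $u<\chi\le(M+1)V$ and $\chi=(M+1)V$ outside a compact set.

By compactness and the definition of $u$, we have $u_j\le\chi$ for large $j$. For the same reasons, along a subsequence, $m_j:=\sup_{\mathbb T_j\times\R^{nd}}(u_j-\phi)\to0$, and there are $(s_j,\x_j)\to(s,\x)$ with $(u_j-\phi)(s_j,\x_j)\ge m_j-h_j^2$.

Under $\E^{s_j,\x_j,\a}$, consider the process equal to $\phi(r,(Y^i_r)_i)+m_j$ before the first branching event, and to $\chi(r,X_r)$ from that event on. It is bounded below, and at time $s_j+h_j$ it dominates $u_j$. Let $F_j(r)$ be its drift plus the running cost. It\^o's formula, Fatou's lemma and the definition of $u_j$ give
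\[
-h_j\le\frac1{h_j}\,\E\int_{s_j}^{s_j+h_j}F_j(r)\,dr=\E F_j(r_j),
\]
where $r_j$ is an independent uniform time in $[s_j,s_j+h_j]$.

We have $|F_j(r)|\le CV(X_r)$ and $\E V(X_{r_j})\le e^{Ch_j}V(\x_j)$. With probability tending to one, no branching occurs and the positions stay close to $\x$. Hence $V(X_{r_j})\to V(\x)$ in $L^1$, and the variables $F_j(r_j)$ are uniformly integrable. By \eqref{eq:dini}, they converge in probability to the left side of \eqref{eq:sub} with $\chi(s,\x^{i,k})$ in place of $u(s,\x^{i,k})$. That expression is therefore nonnegative. Letting $\chi\to u$ pointwise proves \eqref{eq:sub}, by dominated convergence.

\emph{Step 3: regularization.} Fix $T'\in(t,T)$ and an integer $R$ with $\lambda\in D_R$. With $\kappa$ to be chosen and $\eps$ small, define on each level $n\le R$
\[
U(s,\x):=\max_{r\in[-1,T],\ \y\in\R^{nd}}\big\{u(r,\y)-P(s,\x;r,\y)\big\},\qquad
P:=\frac{e^{-\kappa s}}{\eps}\big(|\x-\y|^2+|s-r|^2\big).
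\]
Since $0\le u\le MV$, the maximum is attained, and maximizers satisfy $|\x-\y|+|s-r|\le C\sqrt\eps$ locally uniformly in $\x$. The function $U$ is symmetric and locally semiconvex, and it decreases to $u$ as $\eps\downarrow0$. On levels $n\le R$, let $w$ be the convolution of $U$ with a radial mollifier of radius $\delta\le\sqrt\eps$. On higher levels, let $w=MV$.

We claim that, for $\bar s\in[t,T']$, $\lambda_\z\in D_R$ and $\a\in A^n$,
\begin{equation}\label{eq:app}
\partial_sw(\bar s,\z)+\sum_i(\Lc w+\psi)(\bar s,z_i,\lambda_\z,a_i)\ge-C\sum_i\omega_\eps(a_i)-C\sqrt\eps-o_\delta(1).
\end{equation}
Here $o_\delta(1)\to0$ as $\delta\to0$ for fixed $\eps$, uniformly in $(\bar s,\z,\a)$. The number $\omega_\eps(a)$ is the supremum of
\[
|\psi(r,y_i,\lambda_\y,a)-\psi(\bar s,z_i,\lambda_\z,a)|+\sum_k(1+k^\nu)\,|q_k(y_i,\lambda_\y,a)-q_k(z_i,\lambda_\z,a)|
\]
over all such $(\bar s,\z)$, all $i$, and all $(r,\y)$ within distance $C\sqrt\eps$ of $(\bar s,\z)$. We have $\omega_\eps(a)\le C(1+|a|^2)$. By \eqref{eq:dini}, $\omega_\eps(a)\to0$ for each $a$.

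To prove the claim, take $(s,\x)$ within distance $\delta$ of $(\bar s,\z)$, such that $U$ has a second-order expansion at $(s,\x)$. By Alexandrov's theorem, almost every point has this property. Let $(r,\y)$ be a maximizer; for small $\eps$ we have $-1<r<T$ and $|\y-\z|\le1$. Put $\mu=2e^{-\kappa s}/\eps$ and $G=D^2U(s,\x)$. The function $U+P(\cdot\,;r,\y)$ is minimal at $(s,\x)$, so $DU=\mu(\y-\x)$ and $G+\mu I\ge0$.

Let $K=2\mu(G+2\mu I)^{-1}$. Then $K\xi$ minimizes $\eta\mapsto\eta\cdot G\eta+2\mu|\eta-\xi|^2$. Hence $G':=K^\top GK+\mu(K-I)^\top(K-I)$ satisfies
\begin{equation}\label{eq:mat}
\xi\cdot G'\xi\le\eta\cdot G\eta+2\mu|\eta-\xi|^2\qquad\text{for all }\xi,\eta .
\end{equation}
Set $s'=s+r'-r$ and $\x'=\x+K(\y'-\y)$. The function $(r',\y')\mapsto U(s',\x')+P(s',\x';r',\y')$ touches $u$ from above at $(r,\y)$. It has a second-order expansion there, with time derivative $\partial_sU-\kappa P$, gradient $DU$ and spatial Hessian $G'$. Apply \eqref{eq:sub} to its Taylor polynomial plus an arbitrarily small quadratic term. This gives
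\begin{equation}\label{eq:jet}
\begin{split}
0\le{}&\partial_sU-\kappa P+B(\y,\a)\cdot DU+\tfrac12\Tr\big(SS^\top(\y,\a)G'\big)\\
&+\sum_{i,k}q^i_k(\y,\a)\big(u(r,\y^{i,k})-u(r,\y)\big)+f(r,\y,\a).
\end{split}
\end{equation}

We now move the coefficients to $(\bar s,\z)$. Apply \eqref{eq:mat} to the columns of $S(\y,\a)$ and $S(\z,\a)$, and use the Lipschitz bounds. The drift and diffusion terms of \eqref{eq:jet} are then at most
\[
B(\z,\a)\cdot DU+\tfrac12\Tr\big(SS^\top(\z,\a)G\big)+C_1(P+\mu\delta^2),
\]
with $C_1$ independent of $\kappa$. Replacing $q^i_k(\y,\a)$ and $f(r,\y,\a)$ by their values at $(\bar s,\z)$ costs at most $C\sum_i\omega_\eps(a_i)$. Next, $u(r,\y)\ge U(s,\x)$, and
\[
u(r,\y^{i,k})\le
\begin{cases}
U(s,\x^{i,k})+RP&\text{if }n+k-1\le R,\\
MV(\z^{i,k})+Ck\sqrt\eps&\text{otherwise.}
\end{cases}
\]
The first case uses $|\x^{i,k}-\y^{i,k}|^2\le R|\x-\y|^2$. Since $U$ is continuous, $U(s,\x)$ and $U(s,\x^{i,k})$ differ from $w(\bar s,\z)$ and $w(\bar s,\z^{i,k})$ by $o_\delta(1)$.

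Choose $\kappa=C_1+R^2\sup\gamma$, so that the terms in $P$ can be discarded. Average the resulting inequality over $(s,\x)$ against the mollifier. The singular part of the Hessian of a semiconvex function is nonnegative, so the average of $G$ is at most $D^2w(\bar s,\z)$. This proves \eqref{eq:app}.

\emph{Step 4: comparison with a relaxed control.} Let $\Cc$ have finite cost. Then $\E\int_t^T\!\int|a|^2d\alpha_s\,ds<\infty$, and $\sup_sV(X_s)$ is integrable by Lemma~\ref{lem:mom}. Integrate \eqref{eq:app} against $\bigotimes_i\bar\alpha_s(z_i,da_i)$ and apply \eqref{eq:dyn} with $\tau=\tau_R\wedge T'$:
\[
w(t,\lambda)\le\E\Big[\int_t^T\!\!\int(\psi+C\omega_\eps)\,d\alpha_s\,ds+w(\tau,X_\tau)\Big]+C\sqrt\eps+o_\delta(1).
\]
By Lemma~\ref{lem:dyn}(i), all atoms of $X_\tau$ lie in the closed ball of radius $R$. We can thus let $\delta\to0$ and then $\eps\to0$ by dominated convergence, and obtain
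\[
u(t,\lambda)\le\E\Big[\int_t^T\!\!\int\psi\,d\alpha_s\,ds+u(T',X_{T'})+M\1_{\tau_R\le T'}\sup_sV(X_s)\Big].
\]
The last term vanishes as $R\to\infty$. Finally, $\limsup_{T'\uparrow T}u(T',X_{T'})\le\Psi(X_{T-})=\Psi(X_T)$ almost surely. The reverse Fatou lemma gives $u(t,\lambda)\le J(t,\lambda;\Cc)$.
\end{proof}

\subsection{The HJB system}

In this subsection, H4--H5 hold and $\sigma\sigma^\top$ is invertible. With $V$ and $C$ from H5(iii), put $\overline V(s,\lambda):=e^{C(T-s)}V(\lambda)$. Define
\[
\ell[w](s,x,\lambda,a):=b\cdot\nabla w+\sum_kq_k\big(w(s,\lambda^{x,k})-w(s,\lambda)\big)+\psi,\qquad
H[w]:=\int\inf_{a\in A}\ell[w]\,\lambda(dx).
\]
With $\Ac$ as in \eqref{eq:A}, the HJB system is
\begin{equation}\label{eq:hjb}
\partial_sw+\Ac w+H[w]=0\qquad\text{a.e.\ on every level.}
\end{equation}
We use the following selection theorem \citep[Corollary 1]{BP}. If a Borel function on the product of a Polish space and $A$ is lower semicontinuous in $a$, and its infimum in $a$ is always attained, then the minimum is Borel and there is a Borel minimizer.

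\begin{proposition}\label{prop:hjb}
There is a solution $u$ of \eqref{eq:hjb} on $(-1,T)\times\Nc$, locally in $W^{1,2}_p$ for every $p<\infty$, such that
\[
0\le u\le\overline V,\qquad\liminf_{s\uparrow T,\ \lambda'\to\lambda}u(s,\lambda')\ge\Psi(\lambda),\qquad u\le\vr\ \text{ on }[0,T)\times\Nc .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the Hamiltonian.} For $m\ge m_0:=\lceil|a_0|\rceil$, define $H_m$ like $H$, with the actions restricted to $|a|\le m$. By H5(i), the series $\gamma=\sum_kq_k$ converges locally uniformly in $a$. Thus $\gamma$ is continuous in $a$, and $\ell[w]$ is lower semicontinuous in $a$ when $w$ is bounded below.

By H5(iii), $\psi+\sum_kq_kV(\lambda^{x,k})$ is bounded on $D_R$ at $a=a_0$. Therefore, for $0\le w\le\overline V$ and $\lambda\in D_R$,
\[
\ell[w](a)\ge c|a|^2-C_R(1+|a|)(1+|\nabla w|),\qquad\ell[w](a_0)\le C_R(1+|\nabla w|).
\]
The infima are consequently attained. Moreover, uniformly in $m$,
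\begin{equation}\label{eq:ham}
|H_m[w]|+|H[w]|\le C_R(1+|Dw|^2),\qquad|a|\le C_R(1+|Dw|)\ \text{ for every minimizer }a .
\end{equation}

We also need a stability property. Suppose that $0\le w_j\le\overline V$, that $w_j\to w$ pointwise, and that $Dw_j\to Dw$ at a given point. Suppose also that the $w_j$ either increase or all vanish outside one $D_R$. Then
\begin{equation}\label{eq:stab}
H[w_j]\to H[w]\quad\text{at that point.}
\end{equation}
Indeed, $\ell[w_j](a)\to\ell[w](a)$ for each $a$, which bounds the upper limit. The minimizers $a_j$ are bounded by \eqref{eq:ham}. Along a subsequence with $a_j\to a$, Fatou's lemma gives $\liminf\ell[w_j](a_j)\ge\ell[w](a)$, which bounds the lower limit.

\emph{Step 2: truncated systems.} Since $\Psi\ge0$ is lower semicontinuous, there are smooth $\Psi_R\ge0$, $R\in\N$, with compact support in $D_R$ and $\Psi_R\uparrow\Psi$. Consider
\[
\partial_sw+\Ac w+H_m[w]=0\ \text{ in }(-1,T)\times D_R,\qquad w(T,\cdot)=\Psi_R,\qquad w=0\ \text{ off }D_R .
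\]
This is a finite system on Euclidean balls. The function $H_m[0]$ is bounded on $D_R$. For functions vanishing off $D_R$, we have $|H_m[w]-H_m[w']|(s)\le C\|(w-w')(s)\|_{C^1(\overline D_R)}$. By (P1), for $p>Rd+2$, the $C^1$ distances $\Delta_j(s)$ between successive Picard iterates satisfy $\Delta_{j+1}(s)^p\le C\int_s^T\Delta_j(r)^p\,dr$. The iterates therefore converge to a symmetric solution $u_{R,m}$, which is in $W^{1,2}_p$ up to the boundary for all $p$.

This system has a comparison principle. Let $w$ be a bounded subsolution, meaning that the left side is nonnegative, and $w'$ a supersolution bounded below. Assume that both are in $W^{1,2}_p((-1,T)\times D_R)$, and that $z:=w-w'\le0$ at time $T$ and off $D_R$. Put $e(s)=\sup z^+(s,\cdot)$. On $\{z>0\}$ the term $-\gamma z$ is nonpositive, so
\[
(\partial_s+\Ac)z+C|Dz|+Ce(s)\ge0 .
\]
Applying (P2) to $z-C\int_s^Te(r)\,dr$ gives $e(s)\le C\int_s^Te(r)\,dr$. Hence $e=0$.

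The function $0$ is a subsolution and $\overline V$ is a supersolution. By coercivity, $\Psi_R-\kappa_R(T-s)$ is a subsolution for some $\kappa_R$ independent of $m$. Comparison yields
\begin{equation}\label{eq:ord}
\big(\Psi_R-\kappa_R(T-s)\big)^+\le u_{R,m}\le\overline V,\qquad u_{R,m+1}\le u_{R,m}\le u_{R+1,m}.
\end{equation}

\emph{Step 3: passage to the limit.} Set $u_R:=\lim_mu_{R,m}$ and $u:=\lim_Ru_R$. By \eqref{eq:ham} and Lemma~\ref{lem:int}, the functions $u_{R,m}$ are bounded in $W^{1,2}_p$ on compact subsets of $(-1,T)\times D_R$, uniformly in $m$. They thus converge weakly in that space, and their gradients converge locally uniformly. By \eqref{eq:ham}, $H_m[u_{R,m}]=H[u_{R,m}]$ on each such compact set for large $m$. By \eqref{eq:stab} and bounded convergence, $u_R$ solves \eqref{eq:hjb} in $(-1,T)\times D_R$.

On a fixed compact set, the constants in \eqref{eq:ham} do not depend on the truncation. The same argument therefore applies to the increasing sequence $(u_R)$, and $u$ solves \eqref{eq:hjb}. The bounds on $u$ and its behaviour at $T$ follow from \eqref{eq:ord}.

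\emph{Step 4: the bound by $\vr$.} Take a relaxed control $\Cc$ from $(t,\lambda)$, with $\lambda\in D_{R-1}$. For small $\eta>0$, let $\tau=\tau_{R-\eta}\wedge(T-\eta)$. Lemma~\ref{lem:dyn}(iii) and \eqref{eq:hjb} give
\[
u_R(t,\lambda)\le\E\Big[\int_t^T\!\!\int\psi\,d\alpha_s\,ds+u_{R,m_0}(\tau,X_\tau)\Big].
\]
The function $u_{R,m_0}$ is bounded and continuous on $[-1,T]\times\Nc$, and it vanishes off $D_R$. The sets $D_{R-\eta}$ and $D_R$ meet the same levels, so the supremum of $u_{R,m_0}$ off $D_{R-\eta}$ tends to zero with $\eta$. Hence
\[
\limsup_{\eta\to0}u_{R,m_0}(\tau,X_\tau)\le\Psi_R(X_{T-})\le\Psi(X_T)\quad\text{a.s.}
\]
It follows that $u_R(t,\lambda)\le J(t,\lambda;\Cc)$. Let $R\to\infty$.
\end{proof}

\subsection{Optimal strong controls}

\begin{theorem}\label{thm:main}
Suppose that H4 holds and that $\sigma\sigma^\top$ is invertible at every point. Suppose also that either H1--H2 or H5 holds. Then there is a Borel feedback $\fa$, locally bounded on $[0,T)\times\Zc$, with the following property. From every $(t,\lambda)\in[0,T]\times\Nc$, it generates a pathwise unique strong control $\beta^*$, and
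\[
J(t,\lambda;\beta^*)=v(t,\lambda)=\vr(t,\lambda)<\infty .
\]
Moreover, on $(0,T)\times\Nc$ the value $v$ is locally in $W^{1,2}_p$ for every $p<\infty$, and it solves \eqref{eq:hjb}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:norm} we may assume H5; subtracting $\Theta$ turns a solution of the normalized HJB system into a solution of the original one. Let $u$ be given by Proposition~\ref{prop:hjb}. Let $\fa(s,x,\lambda)$ be a Borel minimizer of $\ell[u]$ for $s<T$, and put $\fa(T,\cdot)=a_0$. Since $Du$ is continuous, \eqref{eq:ham} shows that $\fa$ is locally bounded on $[0,T)\times\Zc$.

\emph{Step 1: the closed loop.} Between branching events, the vector of positions must solve an SDE in $\R^{nd}$. Its drift is Borel and locally bounded, and its volatility is locally Lipschitz and nondegenerate. After truncation outside a ball and near time $T$, the drift is bounded and the volatility is bounded, Lipschitz and uniformly nondegenerate. Such an equation has a pathwise unique strong solution from every starting point \citep{Ver,GM}. The solution is a measurable function of the initial data and the noise \citep{Kal}, so it can be restarted at a stopping time. No starting point is excluded, which matters because siblings are born at the same position.

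Follow this solution until the first accepted Poisson atom, perform the branching, and restart. For large $j$, put $\zeta_j:=\tau_j\wedge(T-1/j)$. The total branching rate is bounded before $\zeta_j$. The construction therefore defines a unique adapted population, and a control $\beta^*$, on each $[t,\zeta_j]$.

The proof of Lemma~\ref{lem:dyn} uses only the stopped process, so it applies up to $\zeta_j$. By \eqref{eq:hjb} and the choice of $\fa$,
\begin{equation}\label{eq:ver}
\E\Big[\int_t^{\zeta_j}\sum_{i\in\Vc_s}\psi(s,Y^i_s,X_s,\beta^{*,i}_s)\,ds+u(\zeta_j,X_{\zeta_j})\Big]=u(t,\lambda).
\end{equation}
With $\zeta:=\lim_j\zeta_j$, it follows that
\begin{equation}\label{eq:en}
c\,\E\int_t^\zeta\sum_{i\in\Vc_s}|\beta^{*,i}_s|^2\,ds\le u(t,\lambda).
\end{equation}

\emph{Step 2: no explosion.} Let $N_s$ be $|\lambda|$ plus the number of children born by time $s$, so that $|X_s|\le N_s$. By H5(i) and \eqref{eq:en},
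\[
\E N_{s\wedge\zeta_j}\le|\lambda|+C\,\E\int_t^{s\wedge\zeta_j}\sum_{i\in\Vc_r}(1+|\beta^{*,i}_r|)\,dr\le C'+C'\int_t^s\E N_{r\wedge\zeta_j}\,dr .
\]
The middle term is finite, so Gronwall's lemma gives $\sup_j\E N_{\zeta_j}<\infty$. Each branching event removes one particle. Hence there are almost surely finitely many events in $\bigcup_j[t,\zeta_j]$.

Consider the interval from $t$, or from an event, to the next event or to $\zeta$. Let $\mathbf Y$ be the vector of positions on it. By H5(i), $\log(1+|\mathbf Y|^2)$ has a bounded diffusion coefficient and a drift at most $C_n(1+\sum_i|\beta^{*,i}|)$. By \eqref{eq:en}, $\mathbf Y$ is almost surely bounded on this interval, and by \eqref{eq:sde} it has a limit at the right endpoint.

The whole path is thus relatively compact in $\Nc$. Consequently $\zeta_j=T-1/j$ for large $j$, and the population extends continuously to time $T$. By \eqref{eq:en} and the bound on $N$, $\beta^*$ is a strong control.

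\emph{Step 3: optimality.} Proposition~\ref{prop:hjb} gives $\liminf_ju(\zeta_j,X_{\zeta_j})\ge\Psi(X_T)$. Fatou's lemma in \eqref{eq:ver} now yields
\[
J(t,\lambda;\beta^*)\le u(t,\lambda)\le\vr(t,\lambda)\le v(t,\lambda)\le J(t,\lambda;\beta^*).\qedhere
\]
\end{proof}

When the planner acts only on reproduction, the noise may degenerate. The proof uses the iteration over jump times familiar from Markov decision processes \citep{Dav}.

\begin{proposition}\label{prop:jump}
Suppose that H1, H2 and H4 hold, and that $b$ is independent of $a$ and locally Lipschitz. Then one Borel feedback generates, from every $(t,\lambda)$, a strong control with cost $v(t,\lambda)$. If H3 also holds, this cost equals $\vr(t,\lambda)$.
\end{proposition}

\begin{proof}
Fix $\Gamma>\sup\gamma$. For Borel $w\ge0$, put $h[w]:=\psi+\sum_kq_k\,w(s,\lambda^{x,k})+(\Gamma-\gamma)w(s,\lambda)$. This function is lower semicontinuous and coercive in $a$, and increasing in $w$. Let $\mathbf Y$ solve \eqref{eq:sde} from $(t,\lambda)$ without branching, let $n=|\lambda|$, and define
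\[
\Tc w(t,\lambda):=\E\Big[e^{-\Gamma n(T-t)}\Psi(\mathbf Y_T)+\int_t^Te^{-\Gamma n(s-t)}\sum_i\min_ah[w](s,Y^i_s,\lambda_{\mathbf Y_s},a)\,ds\Big].
\]
The iterates $\Tc^j0$ increase to a limit $u$. For an increasing sequence of coercive lower semicontinuous functions, the minima converge to the minimum of the limit. Hence $u=\Tc u$.

Given a strong control, let $T_0=t$. Let $T_{l+1}$ be the first time after $T_l$ at which the Poisson measure of a living particle has an atom with $z<\Gamma$, or $\infty$ if there is none. By H1, only finitely many of these times are finite. Given $\Fc_{T_l}$, this clock has rate $\Gamma|X_{T_l}|$ and is independent of the Brownian motions, which alone determine the motion until it rings. On $\{T_l\le T\}$, the compensation formula therefore gives
\[
\E\Big[\int_{T_l}^{T_{l+1}\wedge T}f\,ds+\Psi(X_T)\1_{T_{l+1}>T}+w(T_{l+1},X_{T_{l+1}})\1_{T_{l+1}\le T}\,\Big|\,\Fc_{T_l}\Big]\ge\Tc w(T_l,X_{T_l}).
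\]
Equality holds if the actions minimize $h[w]$. Iterating the inequality gives $\Tc^j0\le v$, so $u\le v<\infty$.

Now take a Borel minimizer of $h[u]$ as feedback. It determines a unique population, since it affects the dynamics only at the times $T_l$. Iterating the equality with $w=u\ge0$ shows that its cost is at most $u(t,\lambda)$. By coercivity it has the integrability required of a strong control, so it is optimal. The last assertion is Theorem~\ref{thm:equiv}.
\end{proof}

\section{Counterexamples}\label{sec:ex}

Filippov's condition requires that, for every $(x,\lambda)$, the set
\[
K(x,\lambda):=\big\{\big((b,\sigma\sigma^\top,(q_k)_k)(x,\lambda,a),\,r\big):\ a\in A,\ r\ge\psi(x,\lambda,a)\big\}
\]
be convex. The next two propositions use continuous data that satisfy H1--H2 and this condition, with $b$ and $\sigma$ globally Lipschitz in the state, uniformly in $a$. They thus meet all the assumptions of \citet{Oc23}. In both, $d'=1$ and we start at time $0$ from one particle, labelled $\varnothing$, at the origin.

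The tool is the classical symmetry argument for Tanaka's equation. For other control problems that lead to equations without strong solutions, see \citet{CR}. Write $W=W^\varnothing$, let $\Oc$ be the $\sigma$-field generated by all the other noises on $[0,T]$, and put $\sgn0=1$.

\begin{lemma}\label{lem:tan}
Let $e$ be predictable with values in $\{-1,1\}$, and let $Y=\int_0^\cdot e\,dW$. For $0<s\le T$,
\[
\P\big(e_r=\sgn Y_r\text{ for a.e.\ }r\le s\ \big|\ \Oc\big)\le\tfrac12 .
\]
\end{lemma}

\begin{proof}
The process $W$ remains a Brownian motion when the filtration is enlarged by $\Oc$ at time $0$. By L\'evy's theorem, so does $Y$, which is therefore independent of $\Oc$. By adaptedness, $\sgn Y_s=h(W_{[0,s]},O)$ for a measurable $\{-1,1\}$-valued $h$, where $O$ denotes the other noises.

The process $\widehat W=\int_0^\cdot\sgn Y\,dY$ is a functional of $Y$ that is unchanged when $Y$ is replaced by $-Y$. Hence $\{\sgn Y_s=h(\widehat W_{[0,s]},O)\}$ has conditional probability $1/2$ given $\Oc$. Up to a null set, this event contains the one in the statement, on which $W=\widehat W$ throughout $[0,s]$.
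\end{proof}

\begin{proposition}[Relaxation gap]\label{prop:gap}
There are data satisfying H1, H2, H3(i) and Filippov's condition for which $\vr(0,\delta_0)=0$ and $v(0,\delta_0)\ge(1-e^{-T})/2$.
\end{proposition}

\begin{proof}
Take $x=(y,z)\in\R^2$ and $a=(e,\eta)\in A=\{-1,1\}\times[0,1]$. Set
\[
b=(0,\ |y|-ey+2\eta|y|),\quad\sigma=(e,0)^\top,\quad\gamma=\1_{|\lambda|=1},\quad\psi=0,\quad\Psi=|\lambda|^2\,\1_{|\lambda|\ge2}.
\]
With $g_k(z)=\min\{1,(k-1)z^+\}$, put
\[
p_k=\frac{g_k-g_{k-1}}{k^2}\quad(k\ge2),\qquad p_1=0,\qquad p_0=1-\sum_{k\ge2}p_k .
\]
All these functions are continuous, whereas $\sum_kk^2p_k=\1_{z>0}$. Assumptions H1, H2 and H3(i) hold. The rates, the running cost and $\sigma\sigma^\top$ do not depend on $a$, and $b$ ranges over $\{0\}\times[0,4|y|]$. So $K(x,\lambda)$ is convex.

Consider a Brownian particle on the axis $\{z=0\}$, killed at rate one. With the kernel $\delta_{(\sgn y,0)}$, it is a relaxed control of cost zero.

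Now take a strong control, write $\beta^\varnothing=(e,\eta)$, and let $(Y,Z)$ solve \eqref{eq:sde} on all of $[0,T]$. Then $Y=\int e\,dW$ and $Z_s\ge\int_0^s(|Y_r|-e_rY_r)\,dr\ge0$. Since $Y$ is a Brownian motion, $Z_s=0$ forces $e_r=\sgn Y_r$ for a.e.\ $r\le s$. Lemma~\ref{lem:tan} gives $\P(Z_s>0\mid\Oc)\ge1/2$. The death time $T_1$ of the initial particle is $\Oc$-measurable, has rate one, and is followed by no other event. By compensation,
\[
J(0,\delta_0;\beta)=\E\int_0^T\1_{s\le T_1}\1_{Z_s>0}\,ds\ge\frac12\int_0^Te^{-s}\,ds .\qedhere
\]
\end{proof}

\begin{proposition}[Controlled volatility]\label{prop:vol}
There are data satisfying H1, H2, H3 and Filippov's condition, with $\sigma\sigma^\top=1$, for which no strong control is optimal from $(0,\delta_0)$.
\end{proposition}

\begin{proof}
Take $d=1$, $A=\{-1,1\}$, $b=\gamma=\Psi=0$, $\sigma=a$ and $\psi=|x|-ax$. Then $K(x,\lambda)=\{(0,1,0)\}\times[0,\infty)$. A Brownian particle with the kernel $\delta_{\sgn x}$ has cost zero, so $v=\vr=0$ at $(0,\delta_0)$ by Theorem~\ref{thm:equiv}. A strong control of cost zero would satisfy $\beta^\varnothing_r=\sgn Y_r$ for a.e.\ $r$, almost surely. This contradicts Lemma~\ref{lem:tan}.
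\end{proof}

\begin{remark}
Among constant volatilities, the nondegeneracy in Theorem~\ref{thm:main} is also necessary for existence to hold for all data. This is Bolza's example. If $\sigma^\top e=0$ for a unit vector $e$, take $A=\{-1,1\}$, $b=ae$, $\psi=(e\cdot x)^2$ and $\gamma=\Psi=0$. Rapid switching shows that $v(0,\delta_0)=0$. A control of cost zero would satisfy $\int_0^s\beta^\varnothing_r\,dr=0$ for all $s$, which is impossible.
\end{remark}

\section{Conclusion}

Filippov's condition ensures neither the equality of the strong and relaxed values nor the existence of a strong minimizer, and it is not needed under the hypotheses given here. Under H1, H2 and H3(i), a relaxation gap can occur only if the second moment of the branching rates is discontinuous and the terminal cost has critical growth in the population size. Under H4 and our growth bounds, a strong optimal feedback exists when the noise is nondegenerate. Under H1, H2 and H4, it also exists when the drift is uncontrolled and locally Lipschitz. We have not proved existence when the drift is controlled and the noise is degenerate, nor identified which controlled volatilities admit strong minimizers.

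\appendix
\section{Appendix: parabolic estimates}

Let $\Ac=\frac12\Tr(\mathsf c(x)D^2)$ on a ball of $\R^N$, with $\mathsf c$ Lipschitz and uniformly elliptic. Let $Q$ be the product of a bounded time interval and this ball, and let $p>N+2$. We use three classical facts. On level $0$ the equations are ordinary differential equations and these facts are immediate.

\begin{itemize}
\item[(P1)] For $g\in L^p(Q)$, the equation $(\partial_s+\Ac)w=-g$, with zero lateral data and smooth compactly supported terminal data, has a unique solution in $W^{1,2}_p(Q)$. For zero terminal data, its norm is at most $C\|g\|_p$. It is $C^{1,2}$ in the interior if $g$ is smooth. For $Q'\Subset Q$, any $w\in W^{1,2}_p(Q)$ satisfies $\|w\|_{W^{1,2}_p(Q')}\le C(\|(\partial_s+\Ac)w\|_p+\|w\|_p)$. The $W^{1,2}_p$ norm controls H\"older norms of $w$ and $Dw$ \citep[Lemma II.3.3 and Sections III.12, IV.9, IV.10]{LSU}.
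\item[(P2)] If $w\in W^{1,2}_p(Q)$ is nonpositive on the terminal and lateral boundary, and $(\partial_s+\Ac)w+C|Dw|\ge0$ a.e.\ on $\{w>0\}$, then $w\le0$ \citep[Theorem 7.1]{Lie}.
\item[(P3)] Suppose that $w\in W^{1,2}_p(Q)$ satisfies
\begin{equation}\label{eq:quad}
|w|\le M,\qquad|(\partial_s+\Ac)w|\le M(1+|Dw|^2).
\end{equation}
Then $w$ is H\"older continuous on each $Q'\Subset Q$, with exponent and norm controlled by $M,\mathsf c,Q,Q'$ \citep[Theorem V.1.1]{LSU}. That theorem concerns equations in divergence form, and it applies because $\mathsf c$ is Lipschitz.
\end{itemize}

The following consequence is standard for equations with quadratic growth. We include a proof since our right-hand sides are only measurable.

\begin{lemma}\label{lem:int}
If $w\in W^{1,2}_p(Q)$ satisfies \eqref{eq:quad} and $Q'\Subset Q$, then $\|w\|_{W^{1,2}_p(Q')}\le C(M,\mathsf c,p,Q,Q')$.
\end{lemma}

\begin{proof}
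Take a cylinder $Q''$ with $Q'\Subset Q''\Subset Q$, and let $\mathsf d$ be the parabolic distance to the complement of $Q''$. By (P1), it suffices to bound $\Lambda:=\max\mathsf d\,|Dw|$. Let the maximum be attained at $z_0$, and put $G=|Dw(z_0)|$. We may assume that $G\ge1$ and $\Lambda\ge2$.

For $\vartheta\in(0,1]$, put $r=\vartheta/G$. Then $r\le1$ and $r\le\mathsf d(z_0)/2$, so $|Dw|\le2G$ on the parabolic ball of radius $r$ around $z_0$. By (P3), the oscillation of $w$ on this ball is at most $Cr^\alpha$ for some $\alpha>0$. The interior estimate of (P1), rescaled to this ball, gives
\[
\vartheta=rG\le C_0\big(Cr^\alpha+5Mr^2G^2\big)=C_0Cr^\alpha+5C_0M\vartheta^2 .
\]
Choose $\vartheta$ with $5C_0M\vartheta\le1/2$. Then $r$ is bounded below, so $G$ and $\Lambda$ are bounded above.
\end{proof}

\end{document}
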